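# Spectrally trimmed wavelet LASSO in functional linear quantile regression: the rate $m/n$ for every design with small leverage

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study slope estimation in functional linear quantile regression from $n$ observations and $m$ wavelet coefficients of deterministic curves. For designs restricted only through their eigenvalues and largest leverage $h$, existing proofs of the rate $m/n$ need $mh$ to be small, which confines $m$ to order $\sqrt n$. We add a spectrally trimmed quadratic term to the wavelet-based LASSO and obtain this rate, plus the approximation error, whenever $h\le c/\log n$. For well-conditioned designs with balanced leverages, $m$ may then be of order $n/\log n$. The errors are independent, may be heteroscedastic and need no moments. Their distribution functions must cross the quantile level linearly, and bounds on two constants describing them must be known. For a guarantee that is uniform over slopes and error laws, the leverage condition is necessary up to a constant. Some correction of the usual estimator is also necessary: on a well-conditioned balanced design, ordinary median regression can be inconsistent for $n^{4/5}\le m\ll n$, even with bounded i.i.d. errors whose density is smooth on its support.

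**KEYWORDS** Quantile regression; wavelets; LASSO; functional data analysis; leverage; fixed design

## 1. Introduction

Imaging studies often record a curve at hundreds of points for each subject, while the number of subjects is not much larger. The functional linear model relates a scalar outcome to such a curve $z_i$ and to scalar covariates $\boldsymbol u_i\in\mathbb R^s$:

$$y_i=\alpha+\boldsymbol u_i^{\mathrm T}\boldsymbol\delta+\int_0^1 z_i(t)\eta(t)\,\mathrm dt+\varepsilon_i,\qquad i=1,\dots,n.\tag{1}$$

When the errors are heavy tailed or heteroscedastic, one models a conditional quantile instead:

$$Q_\tau(y_i\mid\boldsymbol u_i,z_i)=\alpha_\tau+\boldsymbol u_i^{\mathrm T}\boldsymbol\delta+\int_0^1 z_i(t)\eta(t)\,\mathrm dt.\tag{2}$$

Wang et al. [1] combined the wavelet LASSO of [2] with quantile and composite quantile regression [3,4]. For a slope of Sobolev smoothness $q$, their main theorem states that

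$$\|\hat\eta-\eta\|_2^2=O_p(m/n)+o_p(m^{-2q})\tag{3}$$

when $m/n\to0$, under bounds on the curves and on the eigenvalues of the design, and with $n=O(m^{4q})$. Yu et al. [5] give the same rate for several functional predictors.

The design conditions in [1] need interpretation. If $\|z_i\|_2<M$, Bessel's inequality bounds the trace of the Gram matrix of the wavelet coefficients by $M^2$. Its $m$ eigenvalues then cannot stay away from zero, as is also assumed. The conditions become compatible if each coefficient vector has squared norm $O(m)$, as happens when an orthogonal transform is applied to $m$ bounded sampled values. Under this reading, the local expansion used in the proof in [1] requires $m^2/n\to0$.

This restriction is classical. Yohai and Maronna [6] proved the rate $m/n$ for M-estimators when $mh\to0$, where $h\ge m/n$ is the largest leverage. Belloni et al. [7] need the corresponding condition, up to logarithms, for series quantile regression. Kato's minimax rates for model (2) use i.i.d. curves and fewer than $n^{1/4}$ principal components [8]. The results we know for larger dimensions use more structure in the design:

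- conditions verified for random designs [9,10];
- a column space with no nearly sparse vectors [11];
- locally supported bases [12].

Recent work on regression without a variance [13] concerns the conditional mean and errors with a moment of order above one.

In this article we remove the restriction. For independent errors satisfying A1 below, we prove three things.

1. A corrected estimator attains the rate $m/n$, plus the approximation error, for every design with $h\le c/\log n$. For well-conditioned balanced designs this extends the range of (3) from $m\lesssim\sqrt n$ to $m\lesssim n/\log n$. It also gives the minimax rate for every $q>0$, without the condition $n=O(m^{4q})$.
2. On such designs the estimator of [1], with a small penalty, satisfies the same bound with one extra term. For the unpenalized median this term is attained. In particular, (3) is false for that estimator under the compatible reading when $n^{3/4}\ll m\ll n$.
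3. Uniformly over slopes and error laws, no estimator can weaken the leverage condition by more than a constant factor.

The spectral constraint on the weights, and the alternation between a semidefinite program and a refit, come from Chen et al. [14]; see also [15]. They apply these devices to least squares under contamination, where the error has a floor set by the contamination level. They also show that convex losses can fail on unfavourable designs. Our addition is to trim only the part of a residual that exceeds a fixed band, and to combine this term with the check loss. The analysis uses offset processes [16] and the contraction argument of [17]. The counterexample exploits the bias of M-estimators under asymmetric errors studied by Huber [18] and Mammen [19].

Section 2 defines the estimator and Section 3 states the upper bounds. Section 4 treats computation, Section 5 gives the lower bounds, and Section 6 concludes. Proofs are in the Appendices.

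## 2. Spectrally trimmed wavelet LASSO in functional linear quantile regression

### 2.1. Functional linear regression with wavelet basis

Let $\varphi_1,\varphi_2,\dots$ be an orthonormal wavelet basis of $L^2[0,1]$, ordered from coarse to fine. Put $\beta_j=\int\eta\varphi_j$, $\boldsymbol\beta=(\beta_1,\dots,\beta_m)^{\mathrm T}$ and $\eta_m=\sum_{j\le m}\beta_j\varphi_j$. Let $\boldsymbol x_i\in\mathbb R^m$ hold the first $m$ coefficients of $z_i$, either exact or computed from a grid. The truncation and discretization errors are collected in

$$b_i=\int z_i\eta-\boldsymbol x_i^{\mathrm T}\boldsymbol\beta,\qquad B^2=\frac1n\sum_{i=1}^n b_i^2 .$$

Let $X$ be the $n\times d$ matrix with rows $X_i^{\mathrm T}=(1,\boldsymbol u_i^{\mathrm T},\boldsymbol x_i^{\mathrm T})$, where $d=1+s+m$. Define

$$\mu=\lambda_{\min}(X^{\mathrm T}X/n),\qquad h=\max_i X_i^{\mathrm T}(X^{\mathrm T}X)^{-1}X_i .$$

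The covariates are deterministic. Random covariates, dependent or not, are covered by conditioning on them. We write $\|\cdot\|$ for the Euclidean norm.

### 2.2. The estimator

Fix levels $\tau_1,\dots,\tau_K\in(0,1)$ and let $\rho_\tau(t)=t\{\tau-I(t<0)\}$. For $\theta=(\alpha_1',\dots,\alpha_K',\boldsymbol\delta',\boldsymbol\beta')$ put

$$\mathcal L(\theta)=\sum_{k=1}^K\sum_{i=1}^n\rho_{\tau_k}(y_i-\alpha_k'-\boldsymbol u_i^{\mathrm T}\boldsymbol\delta'-\boldsymbol x_i^{\mathrm T}\boldsymbol\beta').$$

The estimator of [1] is

$$\tilde\theta\in\arg\min_\theta\ \mathcal L(\theta)+\lambda\|\boldsymbol\beta'\|_1,\qquad \tilde\eta=\sum_{j\le m}\tilde\beta_j\varphi_j.\tag{4}$$

The check loss grows only linearly. A direction of the design that is carried by few observations therefore offers bounded resistance, and a small bias in the other observations can push the fit far along it. To prevent this, take $\sigma>0$ and $\nu\in(0,1]$ and define

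$$g_i(\theta)=\big(|y_i-\alpha_1'-\boldsymbol u_i^{\mathrm T}\boldsymbol\delta'-\boldsymbol x_i^{\mathrm T}\boldsymbol\beta'|-\sigma\big)_+,$$

$$\mathcal W=\Big\{w\in[0,1]^n:\ \sum_i(1-w_i)X_iX_i^{\mathrm T}\preceq\tfrac1{100}X^{\mathrm T}X\Big\}.$$

Start from a minimizer $\theta^0$ of $\mathcal L$. For $l=0,\dots,T-1$, compute

$$w^l\in\arg\min_{w\in\mathcal W}\sum_i w_i\,g_i(\theta^l)^2,\tag{5}$$

$$\theta^{l+1}\in\arg\min_\theta\ \mathcal L(\theta)+\lambda\|\boldsymbol\beta'\|_1+\frac{\nu}{16\sigma}\sum_i w_i^l\,g_i(\theta)^2.\tag{6}$$

Our estimator is $\hat\theta=\theta^T$, with $\hat\eta=\sum_{j\le m}\hat\beta_j\varphi_j$. The weights can discard gross errors, but they cannot discard a whole direction of the design.

### 2.3. Tuning parameters

The constants $\sigma$ and $\nu$ are those of A1 below. Conservative values suffice: if A1 holds for $(\sigma,\nu)$, it holds for any $\sigma'\ge\sigma$ and $\nu'\le\nu\sigma/\sigma'$. The choice $T=\lceil2\log_2n\rceil$ meets the requirement of Theorem 3.1 whenever $B^2\le n\sigma^2$. As in [1], the theory tolerates the LASSO penalty but does not need it, and $\lambda=0$ is allowed.

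## 3. Theoretical properties

Let $e_{ik}=y_i-\alpha_{\tau_k}-\boldsymbol u_i^{\mathrm T}\boldsymbol\delta-\int z_i\eta$, with distribution function $F_{ik}$. Fix $L\ge1$, which sets the confidence level.

**A1.** The $y_i$ are independent. For all $i$, $k$ and real $t$,

$$\nu\min(|t|/\sigma,1)\le|F_{ik}(t)-\tau_k|\le|t|/(\nu\sigma),\qquad \Pr(|e_{i1}|>\sigma)\le1/200 .$$

**A2.** $X$ has full column rank and $h(\log n+L)\le c_0$, where $c_0>0$ is a sufficiently small constant depending only on $\nu$.

**A3.** $0\le\lambda\le\sqrt{n\mu}$.

Any i.i.d. errors with a density that is positive and continuous at the $K$ quantiles satisfy A1 for some $(\sigma,\nu)$. Cauchy errors are an example. When $\mu\asymp1$, A3 allows a penalty of order $n^{-1/2}$ on the averaged loss.

In this section $C$ depends only on $\nu$ and $K$, and

$$r=\frac{\sigma^2(d+L)}n+B^2 .$$

**Theorem 3.1.** *Suppose that A1–A3 hold and $T\ge\log_2(1+nhr/\sigma^2)$. Then, with probability at least $1-6Ke^{-L}$,*

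$$\|\hat\eta-\eta\|_2^2\le\frac{Cr}{\mu}+\|\eta-\eta_m\|_2^2 .$$

The theorem places no bound on the size of $\eta$ or on the individual $b_i$. To recover the form (3), consider the following conditions, with $M$ fixed.

**A4.** $\sum_j j^{2q}\beta_j^2<\infty$ for some $q>0$.

**A5.** $\max_i\|X_i\|^2\le Mm$, $\ \mu\ge1/M$ and $B^2\le M\|\eta-\eta_m\|_2^2$.

**A6.** $m\to\infty$ and $2M^2m\log n\le c_0n$.

**Corollary 3.1.** *Let $s,K,\sigma,\nu$ be fixed and $T=\lceil2\log_2n\rceil$. Under A1 and A3–A6,*

$$\|\hat\eta-\eta\|_2^2=O_p(m/n)+o_p(m^{-2q}).$$

*With $m\asymp n^{1/(2q+1)}$, the error is $O_p(n^{-2q/(2q+1)})$, uniformly over $\sum_j j^{2q}\beta_j^2\le R^2$.*

If the largest eigenvalue of $X^{\mathrm T}X/n$ is bounded, the last rate is minimax already for normal errors, by the usual hypercube argument [20, Chapter 2]. The optimal $m$ exceeds $\sqrt n$ in order exactly when $q<1/2$. This is the range that contains slopes with jumps.

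Theorem 3.1 also covers decaying eigenvalues. Suppose that A1–A3 hold with $L\le m$, and that $\mu\gtrsim m^{-2a}$ and $B^2\lesssim m^{-2(q+a)}$. Under A4, the choice $m\asymp n^{1/(2q+2a+1)}$ then gives the rate $n^{-2q/(2q+2a+1)}$ of [8].

The prediction bound does not involve $\mu$.

**Theorem 3.2.** *Let $\hat y_i=\hat\alpha_1+\boldsymbol u_i^{\mathrm T}\hat{\boldsymbol\delta}+\boldsymbol x_i^{\mathrm T}\hat{\boldsymbol\beta}$. Under the conditions of Theorem 3.1, and on the same event,*

$$\frac1n\sum_i\{\hat y_i-Q_{\tau_1}(y_i\mid\boldsymbol u_i,z_i)\}^2\le Cr .$$

Without the correction, an extra term appears.

**Theorem 3.3.** *Suppose that A1 and A2 hold and $0\le\lambda\le(\nu/128)\sqrt{n\mu/(1+mh)}$. With probability at least $1-5Ke^{-L}$, every solution of (4) satisfies*

$$\|\tilde\eta-\eta\|_2^2\le\frac C\mu\Big(r+\frac{nh\,r^2}{\sigma^2}\Big)+\|\eta-\eta_m\|_2^2 .$$

Under A5, and for fixed $\sigma$, the extra term is at most of order $mr^2$. Section 5 shows that it is attained.

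## 4. Algorithm

Step (5) is a semidefinite program with $n$ variables and one $d\times d$ matrix inequality. Its feasible set contains $[0.99,1]^n$.

Step (6) is a convex quadratic program. To see this, split the residuals and $\boldsymbol\beta'$ into positive and negative parts. Then replace $g_i(\theta)$ by a variable $g_i\ge0$ constrained by $g_i+\sigma\ge\pm(y_i-\alpha_1'-\boldsymbol u_i^{\mathrm T}\boldsymbol\delta'-\boldsymbol x_i^{\mathrm T}\boldsymbol\beta')$.

Exact solutions are not needed. It is enough to find a feasible $w^l$ within $\sigma^2$ of the minimum in (5), and to solve (6) and the starting problem to within $\sigma$. These tolerances only change the constant $C$ in the proofs. The estimator therefore requires $O(\log n)$ convex programs of polynomial size when $B^2\le n\sigma^2$.

## 5. Worst-case studies

The examples in this section are analytic. We report no simulations.

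### 5.1. Model set up

Take $s=0$, $K=1$, $\tau_1=1/2$, $\alpha=0$ and $z_i=\sum_jx_{ij}\varphi_j$. The errors are independent copies of

$$\varepsilon=V+\tfrac12|V|^{1+\gamma},\qquad V\sim\mathrm{Uniform}[-\tfrac12,\tfrac12],\quad\gamma\in\{0,1\}.$$

Both laws have bounded support, on which the density lies between $2/3$ and $2$. Both satisfy A1 with $\sigma=1$ and $\nu=1/2$. For $\gamma=1$ the density is smooth on its support.

Let $N=\lfloor n/(4m)\rfloor$. Divide the rows into $m-1$ *blocks* of $2N$ rows, $N$ *exceptional* rows, and the *remaining* rows. For $\zeta>0$, define the nonzero coefficients as follows.

- For $j<m$, $x_{ij}=\pm\sqrt{n/(2N)}$ on the two halves of block $j$.
- $x_{im}=\sqrt{n/N}$ on the exceptional rows, and $x_{im}=\zeta\sqrt{n/N}$ on all block rows.
- $x_{i,m+1}=1$ on all block rows.

The slope is $\eta=\kappa\varphi_{m+1}$, with $\kappa\ge0$.

### 5.2. Results

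**Theorem 5.1.** *There are absolute constants $c,C>0$ with the following property. Suppose that $\varrho=(m/n)^{1+\gamma}+\kappa^2$ satisfies $C/m\le\varrho\le c$. Then $\zeta$ can be chosen so that A5 holds with $M=9$ and the eigenvalues of $X^{\mathrm T}X/n$ lie in $[1/3,2]$. Moreover, with probability at least $1-2e^{-cn\varrho}$, every solution of (4) with $\lambda=0$ satisfies*

$$\|\tilde\eta-\eta\|_2^2\ge c\,m\varrho^2 .$$

We note three consequences for the unpenalized median.

First, for $\gamma=0$ and $L\le m$ we have $\varrho\asymp r$. Hence the term $mr^2$ in Theorem 3.3 is attained whenever $r$ is small and that term dominates. In particular, the condition $mh=O(1)$ cannot be relaxed for this estimator under A1.

Second, take $\gamma=1$ and $\eta=0$. For $n^{3/4}\ll m\ll n$, the error is at least of order $m^5/n^4\gg m/n$. For $n^{4/5}\le m\ll n$, the estimator is inconsistent. This example meets all assumptions of [1] under the compatible reading given in Section 1.

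Third, take $\gamma=0$, $q<1/2$ and $\kappa=(m+1)^{-q}$. For every large $m$ with $m/n$ small, the error is at least of order $m(m/n+m^{-2q})^2$. This is at least of order $n^{-(4q-1)/(2q+1)}$ if $q>1/4$, and it does not tend to zero if $q\le1/4$. No such choice of $m$ gives the rate of Corollary 3.1.

The last result shows that the logarithm in A2 is needed.

**Theorem 5.2.** *Let $n=2Nm\le(m\log m)/6$ for an integer $N\ge1$. There is a design with $X^{\mathrm T}X/n=I$ and $h=(m+1)/n$ that has the following property. For every $A\ge1$ there is an i.i.d. error law, satisfying A1 with $\sigma=1$ and $\nu=2/5$, such that every estimator $\check\eta$ obeys*

$$\sup_{\eta\in\mathrm{span}(\varphi_1,\dots,\varphi_m)}\Pr\Big\{\|\check\eta-\eta\|_2^2\ge\frac{A^2}{4m}\Big\}\ge0.3 .$$

Since $A$ is arbitrary, no finite bound of the kind in Theorem 3.1 can hold once $h$ is a sufficiently large multiple of $1/\log n$. This statement concerns bounds that are uniform over all slopes, as Theorem 3.1 is. It does not concern a fixed Sobolev ball.

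## 6. Conclusion

Under A1, the rate $m/n$ plus approximation error is attainable by convex programming for every design with leverage below $c/\log n$. That threshold has the best possible order. Ordinary median regression can lose the rate as soon as $m$ passes $\sqrt n$.

Several questions remain. We have not analysed data-driven choices of $m$, $\sigma$ and $\nu$, and our bounds gain nothing from sparsity. For smooth error densities and no approximation error, the largest $m$ for which the unpenalized median keeps the rate $m/n$ on all designs satisfying A5 lies between the orders $n^{1/2}$ and $n^{3/4}$. We have not determined it.

## Appendices

### Appendix 1. Proof of Theorem 3.1

Dividing the responses and parameters by $\sigma$, we may assume that $\sigma=1$. Let $\mathcal V\subset\mathbb R^n$ be the column space of $X$, and let $P$ be the orthogonal projection onto it. The $i$th column of $P$ has squared norm $P_{ii}\le h$. Put

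$$S=nr=d+L+\|b\|^2 .$$

Since $h\ge d/n$, A2 with $c_0\le1$ implies $d,L\le n$.

Let $\chi(t)=t^2$ for $|t|\le1$ and $\chi(t)=2|t|-1$ otherwise, and put $\mathcal H(v)=\sum_i\chi(v_i)$. We have $2|t|-1\le\chi(t)\le\min(t^2,2|t|)$. Also, $\sqrt\chi$ is increasing and concave on $[0,\infty)$, so $\chi(t+t')\le2\chi(t)+2\chi(t')$.

**Lemma 1.** *For $v\in\mathcal V$, $\ \|v\|\le\sqrt{\mathcal H(v)}+\sqrt h\,\mathcal H(v)$.*

**Proof.** Write $v=v'+v''$, where $v'$ keeps the entries with $|v_i|\le1$. Then $v=Pv'+Pv''$. Here $\|Pv'\|^2\le\mathcal H(v)$ and $\|Pv''\|\le\sqrt h\|v''\|_1\le\sqrt h\,\mathcal H(v)$. ∎

**Lemma 2.** *Assume A1 and A2. Fix $k$ and let $\ell_i(t)=\rho_{\tau_k}(e_{ik}+b_i-t)-\rho_{\tau_k}(e_{ik}+b_i)$. With probability at least $1-5e^{-L}$,*

$$\sum_i\ell_i(v_i)\ge\frac\nu{32}\mathcal H(v)-\frac{8S}\nu\qquad\text{for all }v\in\mathcal V .$$

**Proof.** Replacing $b$ by $0$ changes the left side by at most $2\|b\|_1$. If $\|b\|^2>n$, this is at most $2\|b\|^2$, so the claim follows from the case $b=0$. We may therefore assume that $\|b\|^2\le n$, and hence $S\le3n$.

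*Step 1: the mean.* Put $D_i(t)=\int_0^t\{F_{ik}(t')-\tau_k\}\,\mathrm dt'$. By A1, $\nu\chi(t)/2\le D_i(t)\le t^2/(2\nu)$. Therefore

$$E\ell_i(t)=D_i(t-b_i)-D_i(-b_i)\ge\frac\nu4\chi(t)-\frac{b_i^2}\nu.\tag{7}$$

*Step 2: comparison with a linear process.* Let $R_0=384n/\nu^2$ and $\mathcal V_0=\{v\in\mathcal V:\mathcal H(v)\le R_0\}$. With independent uniform signs $\xi_i$, define

$$Z=\sup_{v\in\mathcal V_0}\Big[\sum_i(E\ell_i-\ell_i)(v_i)-\frac\nu8\mathcal H(v)\Big],\qquad Z'=\sup_{v\in\mathcal V_0}\Big[\xi^{\mathrm T}v-\frac\nu8\mathcal H(v)\Big].$$

We claim that $EG(Z)\le EG(Z')$ for every convex nondecreasing $G$.

Let $\ell_i'$ be independent copies of $\ell_i$. By Jensen's inequality and symmetry, replacing $E\ell_i-\ell_i$ by $\xi_i(\ell_i'-\ell_i)$ can only increase $EG(Z)$. Each $\phi=\ell_i'-\ell_i$ vanishes at zero. It is 1-Lipschitz, because its derivative is a difference of two indicators.

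For a bounded set $\mathcal T\subset\mathbb R^2$, put $A_\pm=\sup_{\mathcal T}\{t_1\pm\phi(t_2)\}$ and $A'_\pm=\sup_{\mathcal T}(t_1\pm t_2)$. The two properties of $\phi$ give

$$\max(A_+,A_-)\le\max(A_+',A_-'),\qquad A_++A_-\le A_+'+A_-' .$$

Hence $G(A_+)+G(A_-)\le G(A_+')+G(A_-')$. Applying this conditionally to one sign at a time proves the claim.

*Step 3: the linear process.* For $v\in\mathcal V$ we have $\xi^{\mathrm T}v=(P\xi)^{\mathrm T}v$. If $|g|\le\nu/4$, then $gt-\nu\chi(t)/8\le2g^2/\nu$ for all $t$. Thus

$$Z'\le2\|P\xi\|^2/\nu\quad\text{on the event }\|P\xi\|_\infty\le\nu/4 .$$

By Hoeffding's inequality, this event fails with probability at most $2n\exp\{-\nu^2/(32h)\}$. In all cases, $Z'\le\sup_{\mathcal V_0}\|v\|_1\le R_0$.

For a standard normal vector $Y$ independent of $\xi$,

$$Ee^{\|P\xi\|^2/4}=Ee^{\xi^{\mathrm T}PY/\sqrt2}\le Ee^{\|PY\|^2/4}=2^{d/2}.$$

Take $G(z)=(\nu z/2-2d-4L)_+$ and use $t_+\le4e^{t/4}$. For small enough $c_0$,

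$$EG(Z')\le4e^{-L}+\nu R_0n\,e^{-\nu^2/(32h)}\le5e^{-L}.$$

By Markov's inequality, $Z\le(4d+8L+2)/\nu$ with probability at least $1-5e^{-L}$. On this event, (7) yields

$$\sum_i\ell_i(v_i)\ge\frac\nu8\mathcal H(v)-\frac{8S}\nu\qquad(v\in\mathcal V_0).\tag{8}$$

*Step 4: large $v$.* If $v\in\mathcal V\setminus\mathcal V_0$, write $v=tv^\circ$ with $t>1$ and $\mathcal H(v^\circ)=R_0$. By (8) and $S\le3n$, we have $\sum_i\ell_i(v_i^\circ)\ge\nu R_0/16$. Convexity and $\ell_i(0)=0$ then give $\sum_i\ell_i(v_i)\ge t\nu R_0/16$. Finally,

$$\mathcal H(v)\le2t\|v^\circ\|_1\le t(R_0+n)\le2tR_0,$$

so $\sum_i\ell_i(v_i)\ge\nu\mathcal H(v)/32$. ∎

**Proof of Theorem 3.1.** Let $\theta^*$ be the true parameter. Associate with each $\theta$ the vector $v\in\mathcal V$ given by

$$v_i=\alpha_1'-\alpha_{\tau_1}+\boldsymbol u_i^{\mathrm T}(\boldsymbol\delta'-\boldsymbol\delta)+\boldsymbol x_i^{\mathrm T}(\boldsymbol\beta'-\boldsymbol\beta).$$

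Write $v^l$ for the vector associated with $\theta^l$. By the definition of $\mu$,

$$\|\boldsymbol\beta'-\boldsymbol\beta\|^2\le\frac{\|v\|^2}{n\mu},\qquad\big|\|\boldsymbol\beta'\|_1-\|\boldsymbol\beta\|_1\big|\le\sqrt{\frac m{n\mu}}\,\|v\|.\tag{9}$$

*The starting point.* Sum Lemma 2 over $k$ and drop the nonnegative $\mathcal H$ terms for $k\ge2$. With probability at least $1-5Ke^{-L}$,

$$\mathcal L(\theta)-\mathcal L(\theta^*)\ge\frac\nu{32}\mathcal H(v)-\frac{8KS}\nu\qquad\text{for all }\theta.\tag{10}$$

In particular $\mathcal H(v^0)\le CS$, and Lemma 1 gives

$$\|v^0\|^2\le CS(1+hS).\tag{11}$$

*The gross errors.* Let $O$ contain every $i$ with $|e_{i1}|>1$. Enlarge it by auxiliary randomization so that each $i$ belongs to $O$ independently with probability exactly $1/200$.

We use the matrix Chernoff inequality [21, Theorem 1.1]. It states that if independent positive semidefinite $d\times d$ matrices have norm at most $h$ and their means sum to $aI$, then their sum has norm at least $2a$ with probability at most $d(e/4)^{a/h}$. Apply it with $a=1/200$ to

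$$I(i\in O)\,(X^{\mathrm T}X)^{-1/2}X_iX_i^{\mathrm T}(X^{\mathrm T}X)^{-1/2}.$$

By A2, the indicator vector of $O^c$ belongs to $\mathcal W$ with probability at least $1-e^{-L}$. From now on we work on this event and on (10). For all $v\in\mathcal V$ and $w\in\mathcal W$,

$$\sum_{i\in O}v_i^2\le0.01\|v\|^2,\qquad\sum_i(1-w_i)v_i^2\le0.01\|v\|^2.\tag{12}$$

Also, $g_i(\theta)=(|e_{i1}+b_i-v_i|-1)_+$. Hence, for $i\notin O$,

$$g_i(\theta)\le|v_i|+|b_i|,\qquad|v_i|\le g_i(\theta)+|b_i|+2.\tag{13}$$

*The trimmed term at the true parameter.* Fix $l$. Write $w=w^l$ and $\mathcal Q(\theta)=\sum_iw_ig_i(\theta)^2$. Compare $w$ with the indicator of $O^c$ in (5), and then use (12) and (13):

$$\sum_{i\in O}w_ig_i(\theta^l)^2\le\sum_{i\notin O}(1-w_i)g_i(\theta^l)^2\le0.02\|v^l\|^2+2\|b\|^2 .$$

For $i\in O$ we have $g_i(\theta^*)\le g_i(\theta^l)+|v_i^l|$. For $i\notin O$ we have $g_i(\theta^*)\le|b_i|$. It follows that

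$$\mathcal Q(\theta^*)\le0.06\|v^l\|^2+5\|b\|^2.\tag{14}$$

*The trimmed term elsewhere.* Let $i\notin O$. If $|v_i|\ge4$, then (13) gives $v_i^2\le8g_i(\theta)^2+8b_i^2$. If $|v_i|<4$, then $v_i^2\le4\chi(v_i)$. By (12), for every $\theta$,

$$0.98\|v\|^2\le\sum_{i\notin O}w_iv_i^2\le8\mathcal Q(\theta)+4\mathcal H(v)+8\|b\|^2.\tag{15}$$

*Contraction.* Compare $\theta^{l+1}$ with $\theta^*$ in (6). Use (9), (10) and A3, and multiply by $128/\nu$:

$$4\mathcal H(v^{l+1})+8\mathcal Q(\theta^{l+1})\le8\mathcal Q(\theta^*)+CS+\frac{128}\nu\sqrt m\,\|v^{l+1}\| .$$

The last term is at most $0.02\|v^{l+1}\|^2+CS$. Together with (14) and (15), this gives

$$0.96\|v^{l+1}\|^2\le0.48\|v^l\|^2+CS .$$

Iterating from (11), and using $2^T\ge1+hS$, we obtain

$$\|v^T\|^2\le2^{-T}CS(1+hS)+CS\le CS.\tag{16}$$

By Parseval's identity, $\|\hat\eta-\eta\|_2^2=\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|^2+\|\eta-\eta_m\|_2^2$. Now apply (9). ∎

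### Appendix 2. Proofs of Theorem 3.2 and Corollary 3.1

**Proof.** The $i$th prediction error is the $i$th entry of $v^T-b$. Theorem 3.2 therefore follows from (16).

For the corollary, take $L=\min(m,\log n)$, which tends to infinity. By A5, $h\le M^2m/n$, so A6 implies A2. Moreover,

$$\|\eta-\eta_m\|_2^2\le m^{-2q}\sum_{j>m}j^{2q}\beta_j^2 .$$

The right side is $o(m^{-2q})$ under A4, and it is at most $R^2m^{-2q}$ on the ball. By A5, $B^2$ obeys the same bounds up to the factor $M$. Both assertions follow from Theorem 3.1. ∎

### Appendix 3. Proof of Theorem 3.3

**Proof.** Take $\sigma=1$, let $v$ be associated with $\tilde\theta$, and write $\mathcal H=\mathcal H(v)$. Compare $\tilde\theta$ with $\theta^*$ in (4). By (9), (10) and Lemma 1,

$$\frac\nu{32}\mathcal H\le CS+\frac\nu{128}\sqrt{\frac m{1+mh}}\big(\sqrt{\mathcal H}+\sqrt h\,\mathcal H\big)\le CS+\frac\nu{128}\big(\sqrt{m\mathcal H}+\mathcal H\big).$$

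Thus $\mathcal H\le CS$, and Lemma 1 gives $\|v\|^2\le C(S+hS^2)$. Conclude by (9) and Parseval's identity. ∎

### Appendix 4. Proof of Theorem 5.1

**Proof.** All constants here are absolute. Put $\omega_0=N^{-(1+\gamma)/2}$ and $\omega=\omega_0+\kappa$. For small $c$ we have

$$n/(8m)\le N\le n/(4m),\qquad N\ge64,\qquad\omega\le1/16,\qquad\omega^2\asymp\varrho .$$

Set $\zeta=A_0N/(n\omega)$, with $A_0$ fixed in Step 4. If the constant in $m\varrho\ge C$ is large enough, then $\zeta^2n\le N/4$.

*Step 1: the design.* There are between $n/8$ and $n/2$ block rows, and at least $n/2$ remaining rows. In the inner product divided by $n$, the first $m-1$ wavelet columns are orthonormal. They are orthogonal to the intercept and to column $m$.

Column $m$ has squared norm in $[1,9/8]$. Its inner product with the intercept is at most $\sqrt{N/n}+1/4<2/3$. This gives the eigenvalue bounds. Also $\|X_i\|^2\le1+8m$ and $\kappa^2/8\le B^2\le\kappa^2$, so A5 holds.

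*Step 2: eliminating the block coefficients.* Put $t=\beta_m'\sqrt{n/N}$ and $a=\alpha'+\zeta t-\kappa$. Within a block, let $\varepsilon_{(j)}$ and $\varepsilon'_{(j)}$ be the ordered errors of the two halves. Define

$$\bar\varepsilon_j=\tfrac12(\varepsilon_{(j)}+\varepsilon'_{(j)}),\qquad\mathcal N(a)=\#\{j:\bar\varepsilon_j\le a\}.$$

Then

$$\min_\vartheta\sum_{j=1}^N\big(|\varepsilon_{(j)}-a-\vartheta|+|\varepsilon'_{(j)}-a+\vartheta|\big)=2\sum_{j=1}^N|\bar\varepsilon_j-a|.\tag{17}$$

The triangle inequality gives "$\ge$". For equality, let $J=\mathcal N(a)$. The number $2a$ lies in the sum of the intervals $[\varepsilon_{(J)},\varepsilon_{(J+1)}]$ and $[\varepsilon'_{(J)},\varepsilon'_{(J+1)}]$, with infinite endpoints when $J=0$ or $J=N$. So we can place $a+\vartheta$ in the first interval and $a-\vartheta$ in the second. The two residuals in each pair then have the same sign.

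It follows that $(\tilde\alpha,\tilde t)$ minimizes

$$\Psi_0(\alpha')+\Psi_1(\alpha'+\zeta t-\kappa)+\Psi_2(\alpha'+t).$$

Here $\Psi_1$ is the sum of (17) over the blocks. The functions $\Psi_0$ and $\Psi_2$ are the sums of absolute residuals over the remaining and exceptional rows.

At a minimizer there are subgradients $S_0,S_1,S_2$ of these functions with $\zeta S_1+S_2=0$ and $S_0+S_1+S_2=0$. Since $|S_2|\le N$ and $\zeta\le1$,

$$|S_0|\le N/\zeta,\qquad|S_1|\le N/\zeta.\tag{18}$$

*Step 3: the drift in one block.* Let $U_j$ and $D_j$ be the half-sum and half-difference of the uniform order statistics that correspond to $\varepsilon_{(j)}$ and $\varepsilon'_{(j)}$. By convexity,

$$\bar\varepsilon_j\ge U_j+\tfrac12|D_j|^{1+\gamma}.\tag{19}$$

Let $\Pi$ be the sum over $j$ of the laws of $(U_j,D_j)$. By symmetry, $\Pi(U\le0)=N/2$. For $p=\frac12+U+D$ and $p'=\frac12+U-D$ in $(0,1)$, the density of $\Pi$ is

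$$2N^2\sum_{j=0}^{N-1}\binom{N-1}j^2(pp')^j\{(1-p)(1-p')\}^{N-1-j}=2N^2\psi^{2(N-1)}\sum_j\pi_j^2 .$$

Here $\psi=\sqrt{pp'}+\sqrt{(1-p)(1-p')}$, and the $\pi_j$ are the binomial probabilities with parameters $N-1$ and $p^*=\sqrt{pp'}/\psi$.

We have

$$2(1-\psi)=(\sqrt p-\sqrt{p'})^2+(\sqrt{1-p}-\sqrt{1-p'})^2,$$

so $\psi\le1-D^2$ always. If $|U|\le1/8$ and $|D|\le1/4$, then $p,p',p^*\in[1/8,7/8]$. In that region $\psi\ge1-8D^2$ and $\sum_j\pi_j^2\asymp N^{-1/2}$. The density therefore lies between constant multiples of $N^{3/2}e^{-C'ND^2}$ and $N^{3/2}e^{-c'ND^2}$. For $|D|>1/4$ it is at most $2N^2e^{-(N-1)/8}$.

Integrating over $D$ gives two bounds on $|U|\le1/8$. The $U$-marginal of $\Pi$ has density at most $C_1N$. Its restriction to $|D|\ge N^{-1/2}$ has density at least $c_1N$.

Let $c_2=\min\{1/2,c_1/(4C_1)\}$ and $a_0=c_2\omega-\kappa$. By (19),

$$\begin{aligned}E\mathcal N(a_0)&\le\Pi(U\le a_0)-\Pi\big(a_0-\tfrac12\omega_0<U\le a_0,\ |D|\ge N^{-1/2}\big)\\&\le\frac N2-c_1N\kappa+C_1c_2N\omega-\frac{c_1N\omega_0}2\ \le\ \frac N2-\frac{c_1N\omega}4 .\end{aligned}$$

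*Step 4: conclusion.* The right derivative of $\Psi_1$ at $a_0$ is the sum over blocks of $2\{2\mathcal N(a_0)-N\}$. Its mean is at most $-c_1n\omega/16$. By A1, the left derivative of $\Psi_0$ at $c_2\omega/2$ has mean at least $c_2n\omega/4$.

Changing one error moves each order statistic by at most one position. It therefore changes the first derivative by at most $4$, and the second by at most $2$. Put $c_3=\min(c_1/32,c_2/8)$. By the bounded differences inequality, with probability at least $1-2e^{-cn\varrho}$, the first derivative is at most $-c_3n\omega$ and the second is at least $c_3n\omega$.

Choose $A_0=2/c_3$, so that $N/\zeta=c_3n\omega/2$. Subgradients are monotone, so (18) forces

$$\tilde\alpha+\zeta\tilde t-\kappa>a_0,\qquad\tilde\alpha<c_2\omega/2 .$$

Hence $\tilde t>c_2\omega/(2\zeta)$. Since $\beta_m=0$,

$$\|\tilde\eta-\eta\|_2^2\ge\tilde\beta_m^2=\frac{N\tilde t^2}n\ge\frac{c_2^2\,n\omega^4}{4A_0^2N}\ge c\,m\varrho^2.\qquad∎$$

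### Appendix 5. Proof of Theorem 5.2

**Proof.** Divide the rows into $m$ blocks of $2N$ rows. Put $x_{ij}=\pm\sqrt m$ on the two halves of block $j$, and $x_{ij}=0$ elsewhere. Then $X^{\mathrm T}X/n=I$ and $h=(m+1)/n$. Let the errors follow

$$0.995\,\mathrm{Uniform}[-1,1]+0.005\,\mathrm{Uniform}[-A,A].$$

This law satisfies A1 at the median with the stated constants. Draw $\beta_1,\dots,\beta_m$ independently and uniformly from $\{0,A/\sqrt m\}$.

The two possible laws of each response share a component of mass $1/400$. We may thus generate each response by first tossing an independent coin with success probability $1/400$. On success, the response is drawn from the shared component.

Since $400^{2N}\le m$, some block consists entirely of successes with probability at least $1-(1-1/m)^m\ge1-e^{-1}$. Given the coins and all the data, the coefficient of the first such block is still uniform on its two values. Any estimator misses it by at least $A/(2\sqrt m)$ with conditional probability at least $1/2$.

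The probability of such an error, averaged over the prior, is therefore at least $(1-e^{-1})/2>0.3$. The supremum over $\eta$ is at least this average. ∎
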